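# Highly-Varying Functions Computed by Few Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound on variation with respect to half-spaces shows that a one-hidden-layer network needs many units or large output weights, but it does not say which. We prove that the weights can be the only obstacle, even for $\{-1,1\}$-valued functions represented exactly on the whole Boolean cube. In dimension $d=n^{1+o(1)}$ we construct such a function which is a linear combination of $n$ Heaviside perceptrons and has variation $2^{\Omega(n)}$. The exponent is optimal up to a factor $\log n$ in terms of $n$, and up to a factor $d^{o(1)}$ in terms of $d$. Consequently, exact linear combinations of threshold gates cannot be simulated by polynomial-size depth-two majority circuits. We also show that the Rudin–Shapiro function attains the largest possible variation, $2^{d/2}$, up to a polynomial factor.

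**Keywords:** shallow networks, variation with respect to half-spaces, number of units versus size of weights, threshold circuits.

## 1 Introduction

A one-hidden-layer (shallow) network has two basic measures of complexity: the number of its units and the size of its output weights. The second is captured by the variational norm [1, 2], the least sum of absolute output weights over all networks representing a given function. A function with small variation can be approximated with few units [1], and networks with small weights generalize well [3].

Following a suggestion of Bengio et al. [4], Kůrková [5] proposed large variation as the formal meaning of a "highly-varying function". She showed that most functions of a given Euclidean norm on $\{0,1\}^d$ are highly varying with respect to Heaviside perceptrons. Her conclusions, like all those obtained from the variational norm, are alternatives: every representation has exponentially many units *or* exponentially large output weights. This leaves open whether a highly-varying classification task really needs a large network.

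There are reasons to expect that it does. If a linear combination of perceptrons is bounded on a solid cube, then its jumps across hyperplanes are bounded, so its variation is at most proportional to the number of units. On the Boolean cube, a counterexample needs huge weights which cancel to $\pm1$ at every input, and no other choice of units may avoid them. Moreover, the standard highly-varying function, inner product mod 2, appears to need exponentially many units whatever the weights. Tomar [6] derives this assuming a theorem from another recent preprint.

The closest earlier separation is due to Goldmann, Håstad and Razborov [7]. They showed that exponentially large output weights can be unavoidable when only the *sign* of the output is prescribed. The linear combinations in their example take exponentially large values. For exact representations, Williams [8] noted that correlation bounds yield bounds on the number of units only when the weights are not too large, and that Cramer's rule bounds the weights of an $n$-unit network by $n^{n/2}$. To our knowledge, no Boolean-valued function on the cube was known whose variation is superpolynomial in its dimension and number of units.

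In this paper we show that the bound from Cramer's rule is nearly attained. We construct a $\{-1,1\}$-valued function of $d=n^{1+o(1)}$ variables which is computed exactly by $n$ perceptrons and has variation $2^{\Omega(n)}$. The lower bound also holds for approximation, for classification with a margin, and for networks with sigmoidal or Gaussian units.

The idea is to let the input carry a proof that the cancellation takes place. One part of the input is a string $\xi$, on which a linear form $\ell$ with huge coefficients is evaluated. The other part certifies that $\ell(\xi)\in\{0,1\}$. A single linear equation verifies the certificate, yet no half-space can tell which of the two values occurs. The certificate is built with methods from secure computation, which are credited where they are used.

The same lower-bound tool answers a second question raised in [5], that of concrete examples matching the existential bounds. The bound $\Omega(2^{d/6})$ for inner product mod 2 [5, 9] was improved in [10] to $\Omega(2^{d/4}/d)$. We obtain the optimal exponent $d/2$.

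Section 2 fixes notation and lists the classical facts we use. Section 3 gives general estimates of variation and treats the Rudin–Shapiro function. Section 4 contains the three steps of the construction, and Section 5 combines them into the main theorem. Section 6 is a discussion.

## 2 Preliminaries

Let $\vartheta(t)=1$ for $t\ge0$ and $\vartheta(t)=0$ for $t<0$. The dictionary of *Heaviside perceptrons* is
$$H_d:=\{x\mapsto\vartheta(v\cdot x+b),\ x\in\{0,1\}^d \mid v\in\mathbb R^d,\ b\in\mathbb R\},$$
and $\operatorname{span}_nH_d$ is the set of linear combinations of at most $n$ of its elements. The *variation with respect to half-spaces* of $f:\{0,1\}^d\to\mathbb R$ is
$$\|f\|_{H_d}:=\min\Big\{\sum_i|w_i| \;\Big|\; f=\sum_iw_ig_i,\ g_i\in H_d\Big\}.$$
As in [5], a family of functions is *tractable* if it has representations in which both the number of units and the output weights are polynomially bounded in $d$.

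Call $g:\{0,1\}^d\to[0,1]$ a *monotone ridge unit* if it is a monotone function of some $v\cdot x$. Its superlevel sets are half-spaces, so it is a convex combination of elements of $H_d$. Hence $\|f\|_{H_d}$ also bounds from below the sum of absolute output weights of any network with such units that computes $f$. These units include sigmoidal perceptrons and rectified linear units scaled to $[0,1]$. They also include Gaussians with arbitrary centers and widths, because the squared distance from a fixed point is affine on $\{0,1\}^d$.

We write $\langle f,g\rangle=\sum_xf(x)g(x)$ and $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. Distributions are identified with their probability mass functions, and $\log$ is to base 2. A *circuit* has Boolean gates with at most two inputs, and its *size* counts inputs and gates. A *3-CNF formula* is a conjunction of clauses with at most three literals, and its *size* counts variables and clauses.

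We use four classical facts.

**(F1)** Every element of $H_d$ can be written with integer $v,b$ such that $|v\cdot x+b|<M_d$ on $\{0,1\}^d$, where $M_d=2^{O(d\log d)}$ is an integer [11].

**(F2)** Multiplication and division with remainder of $r$-bit integers have circuits of size $r(\log r)^{O(1)}$. Over a binary field with $O(h)$ elements, evaluation of a polynomial of degree $O(h)$ at a given set of points has circuits of size $h(\log h)^{O(1)}$, and so does interpolation [12, Chapters 8–10].

**(F3)** Fix a basis of an $\mathbb F_2$-vector space of dimension $p$. Every permutation of the space is a composition of $2p-1$ *switches* [13]. A switch is a permutation which, for one basis vector $\varepsilon$, sends each point $g$ to $g$ or to $g+\varepsilon$.

**(F4)** (Grace–Walsh–Szegő; see [14, Section 3.4].) Let a complex polynomial $F(z_1,\dots,z_k)$ be symmetric and affine in each variable. If all $|z_i|\le1$, then $F(z_1,\dots,z_k)=F(\omega,\dots,\omega)$ for some $\omega$ with $|\omega|\le1$.

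## 3 Estimates of Variation with Respect to Half-Spaces

We first recall how large the variation of a bounded function can be (cf. [8, 9]).

**Proposition 1.** *Let $f:\{0,1\}^d\to[-1,1]$. Then*

*(i) $\|f\|_{H_d}\le(2d+1)2^{d/2}$;*

*(ii) if $f\in\operatorname{span}_nH_d$, then $\|f\|_{H_d}\le n^{n/2+1}$.*

*Proof.* (i) By Parseval's identity and the Cauchy–Schwarz inequality, the coefficients of $f$ in the basis $\{\chi_S\}$ have absolute sum at most $2^{d/2}$. Each parity has variation at most $2d+1$, since
$$\chi_S(x)=1+2\sum_{j=1}^{|S|}(-1)^j\,\vartheta\Big(\sum_{i\in S}x_i-j\Big).\tag{1}$$

(ii) We may assume that the units are linearly independent. The weights then solve a nonsingular square system with a $0/1$ matrix. By Cramer's rule and Hadamard's inequality, each is at most $n^{n/2}$ in absolute value. $\square$

For lower bounds we test against complex plane waves. For $\varphi:\{0,1\}^d\to\mathbb R$ put
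$$\|\varphi\|_*:=\max_{|z_1|=\dots=|z_d|=1}\Big|\sum_x\varphi(x)z^x\Big|,\qquad z^x:=\prod_iz_i^{x_i}.$$
The following reduction from half-spaces to plane waves is known [15, 16]. Let $\Lambda_d:=2+\ln M_d=O(d\log d)$.

**Lemma 1.** *For every $\varphi$ and every $g\in H_d$, $|\langle\varphi,g\rangle|\le\Lambda_d\|\varphi\|_*$. Hence $|\langle\varphi,f\rangle|\le\Lambda_d\|\varphi\|_*\|f\|_{H_d}$ for every $f$.*

*Proof.* Let $M=M_d$. For integers $-M\le t<M$, the discrete Fourier expansion gives $\vartheta(t)=\sum_{j=0}^{2M-1}c_je^{\pi\mathrm ijt/M}$. Here $c_0=1/2$, and for $j\ge1$,
$$|c_j|\le\frac1{2M\sin(\pi j/2M)}\le\frac1{2\min(j,2M-j)}.$$
So $\sum_j|c_j|\le\Lambda_d$. Substitute $t=v\cdot x+b$ from (F1). Each exponential becomes a constant of modulus one times some $z^x$ with all $|z_i|=1$. $\square$

The *Rudin–Shapiro function* is
$$\rho_d(x):=(-1)^{x_1x_2+x_2x_3+\dots+x_{d-1}x_d}.$$
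Lemma 1 and the classical flatness argument [17] show that its variation is within a polynomial factor of the bound in Proposition 1(i).

**Theorem 1.** *$\|\rho_d\|_{H_d}\ge2^{(d-1)/2}/\Lambda_d=\Omega\big(2^{d/2}/(d\log d)\big)$.*

*Proof.* Fix $z$ with all $|z_i|=1$. Let $P_j$ and $Q_j$ be the sums of $\rho_j(x)z^x$ over those $x\in\{0,1\}^j$ with $x_j=0$ and $x_j=1$, respectively. Then $P_1=1$, $Q_1=z_1$, and
$$P_{j+1}=P_j+Q_j,\qquad Q_{j+1}=z_{j+1}(P_j-Q_j).$$
The parallelogram law gives $|P_d|^2+|Q_d|^2=2^d$, so $\|\rho_d\|_*\le2^{(d+1)/2}$. Apply Lemma 1 with $\varphi=f=\rho_d$. $\square$

By (1), $\rho_d$ is computed by $2d-1$ perceptrons in two hidden layers, with output weights of absolute value at most 2. So a second hidden layer of linear size already produces nearly maximal variation.

## 4 Hiding One Bit from All Half-Spaces

### 4.1 Linear Forms with Two Indistinguishable Values

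The first step is a linear form whose values 0 and 1 cannot be told apart from a small fraction of the coordinates. The construction is in the spirit of Sherstov's [18], and its second-moment estimate is that of the leftover hash lemma [19]. We choose the coefficients so that the form can be tested by a circuit of nearly linear size.

**Proposition 2.** *For every sufficiently large integer $r$ there are a linear form $\ell$ with integer coefficients and distributions $\mu_0,\mu_1$ on $\{0,1\}^{8r}$ such that*

*(i) $\ell=\sigma$ on the support of $\mu_\sigma$, for $\sigma=0,1$;*

*(ii) $|\mathbb E_{\mu_0}F-\mathbb E_{\mu_1}F|\le2^{-r/2}$ for every $F$ with values in $[-1,1]$ that depends on at most $r/20$ coordinates;*

*(iii) the set $X=\{\xi\mid\ell(\xi)\in\{0,1\}\}$ is recognized by a circuit of size $r(\log r)^{O(1)}$.*

*Proof.* Let $k=\lfloor r/20\rfloor$, and let $P$ be a prime with $2^r<P<2^{r+1}$. Read $u\in\{0,1\}^{4r}$ as four $r$-bit integers $U_1,\dots,U_4$. For $a\in\mathbb Z_P^4$ put $c_a(u)=\sum_ja_jU_j\bmod P$. For uniform $u$, let $p_{S,c}$ be the probability that $c_a(u)=c$ and that the monomial $u^S=\prod_{i\in S}u_i$ equals 1.

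If $u\ne u'$ and $a$ is uniform, then $c_a(u)=c_a(u')$ with probability $1/P$. Thus $\mathbb E_a\sum_cp_{S,c}^2\le2^{-4r}+4^{-|S|}/P$. Since $\sum_cp_{S,c}=2^{-|S|}$, this gives
$$\mathbb E_a\sum_c\big(p_{S,c}-2^{-|S|}/P\big)^2\le2^{-4r}.$$
There are at most $(80e)^{r/20}\le2^{r/2}$ sets $S$ with $|S|\le k$. So we can fix $a$ such that, for all these $S$ and all $c$,
$$|Pp_{S,c}-2^{-|S|}|\le\eta:=2^{1-3r/4}.$$
Dividing by the case $S=\emptyset$, we obtain
$$\big|\mathbb E[u^S\mid c_a(u)=c]-2^{-|S|}\big|\le4\eta\qquad(|S|\le k).\tag{2}$$

Let $\alpha\in\{0,\dots,P-1\}^{4r}$ list the residues $a_j2^i\bmod P$, so that $\alpha\cdot u\equiv c_a(u)\pmod P$. For $\xi=(u,y)$ with $y\in\{0,1\}^{4r}$, define
$$\ell(\xi):=\alpha\cdot u-P\sum_iy_i.$$
To sample $\mu_\sigma$, choose $u$ uniformly subject to $c_a(u)=\sigma$. Then $t=(\alpha\cdot u-\sigma)/P$ is an integer in $[0,4r)$. Choose $y$ uniformly among the strings with $t$ ones. This gives (i).

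For (ii), consider a monomial consisting of $u^S$ and $j$ of the variables $y_i$, where $|S|+j\le k$. Its conditional expectation given $u$ is $u^Sq_j(t)$, where
$$q_j(t)=\prod_{i=0}^{j-1}\frac{t-i}{4r-i}.$$
Since $|q_j'|\le1$ on $[0,4r]$, replacing $t$ by $\alpha\cdot u/P$ changes this by at most $\sigma/P$. The polynomial $u^Sq_j(\alpha\cdot u/P)$ does not depend on $\sigma$. It has degree at most $k$, and its coefficients have absolute sum at most $\prod_{i<j}\frac{4r+i}{4r-i}\le2^k$. By (2), the two expectations of the monomial differ by at most $2^k\cdot8\eta+1/P$.

The coefficients in the multilinear expansion of $F$ have absolute sum at most $3^k$. So its two expectations differ by at most $6^k(8\eta+2^{-r})$, which is below $2^{-r/2}$ for large $r$.

For (iii), compute $c=c_a(u)$ by (F2) and reject unless $c\in\{0,1\}$. Now $\ell(\xi)=c+jP$ for an integer $j$, and $\xi\in X$ exactly when $j=0$. The integer $j$ is determined by any approximation of $\ell(\xi)/P$ within $1/4$. To compute one, round the coefficients of $\ell/P$ to $O(\log r)$ binary digits and add those selected by $\xi$. $\square$

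### 4.2 Certificates That Reveal Few Coordinates

The second step certifies membership in $X$ so that reading $k$ bits of the certificate reveals no more than $4k$ bits of $\xi$. This kind of security is called tolerance to probing [20, 21]. We need it for all $k$ at once, with a certificate of nearly linear size.

**Proposition 3.** *Let $X\subseteq\{0,1\}^m$ be recognized by a circuit of size at most $s$, where $s$ is sufficiently large. There is a 3-CNF formula $\Phi(\xi,\pi)$ of size $s\,2^{O(\sqrt{\log s\log\log s})}$, and for each $\xi\in X$ a distribution $D_\xi$ on satisfying assignments extending $\xi$, such that*

*(i) if $(\xi,\pi)$ satisfies $\Phi$, then $\xi\in X$;*

*(ii) for every set $S$ of variables of $\Phi$ there is a set $I$ of at most $4|S|$ coordinates such that the marginal of $D_\xi$ on $S$ depends only on the restriction $\xi_I$.*

As in [22], the certificate records a computation distributed among many parties. We use packed secret sharing [23], routing of packed values [24], batch checking of sharings [25], and recursive replacement of one party by many [26]. The proof below does not rely on any theorem from these papers.

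Fix
$$\kappa=\big\lceil\sqrt{\log s\log\log s}\,\big\rceil,\qquad h=2^\kappa,\qquad q=h/(\kappa+1).$$
A *scheme* consists of *registers*, which hold bit strings of fixed lengths, and *checkers*. Each input bit $\xi_i$ is *owned* by exactly one checker. Each register is *read* by at least one and at most $\kappa+1$ checkers. The *view* of a checker consists of the bits it owns and the registers it reads. The checker itself is a circuit whose input is its view.

A *state* specifies $\xi$ and all registers. It is *accepted* if all checkers accept. We require that every accepted state has $\xi\in X$. We also require that each $\xi\in X$ is assigned a distribution on accepted states with input $\xi$.

The next lemma makes the checkers about $h$ times smaller. At the same time, any set of new checkers sees no more than a $q$ times smaller set of old ones, apart from the input bits it owns.

**Lemma 2.** *Suppose that each checker of a scheme has size at most $b$, reads at most $R$ registers, and owns at most $m_0$ bits, where $h^3\le b\le s^2$ and $R\le h^2$. Then there is a new scheme with $18h$ times as many checkers. Each has size at most $(b/h)(\log s)^{C_0}$, reads at most $R+15h$ registers, and owns at most $\lceil m_0/h\rceil$ bits. Here $C_0$ is an absolute constant.*

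*The new distributions arise from the old ones by a random encoding of accepted states. For every set $S'$ of new checkers there is a set $S$ of at most $|S'|/q$ old checkers such that, given an accepted old state, the distribution of the joint view of $S'$ depends only on the joint view of $S$ and on the bits owned by $S'$.*

*Proof.* Let $\mathbb F$ be the field with $16h$ elements. Let $A\subset\mathbb F$ be an $\mathbb F_2$-subspace of size $h$, and let $E$ consist of $0$ and a basis of $A$. Put $B=\mathbb F\setminus A$. Then $|E|=\kappa+1$, $|B|=15h$, and $B+E=B$.

*Step 1: rows and equations.* A *row* is a function $A\to\mathbb F$. Cut each register into rows of $h$ bits, padding with zeros. For each old checker $K$, divide its owned bits as evenly as possible into $h$ groups, and cut each group into rows in the same way. The view of $K$ then occupies at most $b/h+R+h\le3b/h$ *view rows*.

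We express acceptance by $K$ using $O((b/h)\log b)$ further *internal rows* and $O((b/h)\log b)$ equations of the form
$$Q\big(y;f_1(y+\varepsilon_1),f_2(y+\varepsilon_2),f_3(y+\varepsilon_3)\big)=0\quad\text{for all }y\in A.\tag{3}$$
Here the $f_i$ are rows of $K$, $\varepsilon_i\in E$, and $\varepsilon_i=0$ unless $f_i$ is internal. The polynomial $Q$ has degree less than $h$ in $y$ and total degree at most 2 in the other arguments. By interpolation, its coefficients may be arbitrary functions of $y\in A$.

To obtain the equations, add copying gates so that every node of $K$ feeds at most two wires. Place the nodes at distinct points of $\mathbb F_2^p\times A$, where $2^p=O(b/h)$, so that each view row occupies one set $\{x\}\times A$. Treat padding positions as unused inputs and all unoccupied points as constant gates. Let $V(g)$ be the value at the point $g$.

The wires form a bipartite multigraph of maximum degree at most 2 between sources and targets, so they split into two matchings. Extending the matchings gives permutations $\tau_1,\tau_2$ such that the inputs of each gate $g$ are among $\tau_1g$ and $\tau_2g$. Thus $V(g)$ is a polynomial of degree at most 2 in $V(\tau_1g)$ and $V(\tau_2g)$ which involves only the actual inputs of $g$.

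By (F3), each array $V\circ\tau_j$ is reached from $V$ through $O(\log b)$ intermediate arrays. Consecutive arrays $W,W'$ are related by
$$W'(g)=(1-\delta(g))\,W(g)+\delta(g)\,W(g+\varepsilon),$$
where $\varepsilon$ is a basis vector and $\delta$ is a fixed $0/1$ function.

The internal rows are the restrictions of all these arrays, including $V$, to the sets $\{x\}\times A$. We impose the switch relations, the gate relations, and $V=1$ at the output. For each view row $f$, we also impose $f^2=f$ and the agreement of $f$ with $V$. These equations have the form (3). They are solvable exactly when the view rows are Boolean and $K$ accepts. In that case the view rows determine the internal rows.

*Step 2: encoding.* Given an accepted old state, compute all rows. For each row $f$, choose independently a uniformly random polynomial $\hat f$ of degree less than $2h$ that agrees with $f$ on $A$. A row of a register receives a single polynomial, common to all checkers reading that register.

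Let $\Pi(Y)=\prod_{y\in A}(Y-y)$, and let $\mathcal P$ be the space of polynomials of degree less than $4h$. Each equation (3) yields a *quotient* $G\in\mathcal P$ with
$$Q\big(Y;\hat f_1(Y+\varepsilon_1),\hat f_2(Y+\varepsilon_2),\hat f_3(Y+\varepsilon_3)\big)=\Pi(Y)G(Y).\tag{4}$$

Arrange the row polynomials and quotients of $K$ in $O((b/h^2)\log b)$ *batches* of $h$ polynomials, padding with zero polynomials. To each batch $v_h,\dots,v_{2h-1}$ add independent uniform *masks* $v_0,\dots,v_{h-1}\in\mathcal P$. For fixed distinct nonzero $\gamma_1,\dots,\gamma_{2h}\in\mathbb F$, put
$$u_j=\sum_{i=0}^{2h-1}\gamma_j^{\,i}v_i,\qquad j=1,\dots,2h.\tag{5}$$
The new state consists of $\xi$ and the tables of values on $B$ of all row polynomials, quotients, masks, and polynomials $u_j$.

*Step 3: new checkers.* Replace $K$ by the following $18h$ checkers.

- For $\beta\in B$, the *worker* $(K,\beta)$ reads the entries at $\beta$ of all tables of $K$. It also reads the entries at $\beta+E$ for the internal rows of $K$. It checks all identities (4) and (5) at $Y=\beta$.
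- For $1\le j\le2h$, the *auditor* $(K,j)$ reads the table of $u_j$ in every batch of $K$. It checks that each comes from an element of $\mathcal P$.
- For each of the $h$ groups of bits owned by $K$, a *dealer* owns that group and reads the tables of its rows. It checks that the polynomials interpolating these tables agree on $A$ with those rows.

Entries read by the same set of new checkers form one new register. An entry at $\beta$ coming from an old register is read only by the workers $(K,\beta)$ for which $K$ read that register. An entry for an internal row has $\kappa+1$ readers, and every other entry has at most two. So each new register has at most $\kappa+1$ readers.

A worker reads at most $R+(\kappa+1)+1+2h+h$ registers. An auditor or a dealer reads at most $15h$. By (F2), each batch, and each row handled by a dealer, costs $h(\log h)^{O(1)}$ gates. Each identity (4) costs a worker $(\log h)^{O(1)}$ gates. This gives the size bound. By construction, all encoded states are accepted.

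*Step 4: accepted states have $\xi\in X$.* Consider any accepted new state. The tables of the $u_j$ come from $\mathcal P$. The Vandermonde matrix in (5) is invertible, so the tables of all $v_i$ come from $\mathcal P$ as well. Both sides of (4) therefore have degree less than $9h$. They agree at $15h$ points, so they are equal.

Restricting the polynomials to $A$ gives rows satisfying (3). A register row is the same for all its readers, because it has only one table. The dealers guarantee that the rows of owned bits agree with $\xi$. We obtain an accepted old state with input $\xi$, so $\xi\in X$.

*Step 5: views.* Given $S'$, let $S$ consist of the old checkers with more than $q$ of their replacements in $S'$. Then $|S|\le|S'|/q$. Let $T_K$ be the set of $\beta$ such that the worker $(K,\beta)$ belongs to $S'$.

Take two accepted old states that agree on the view of $S$ and on the bits owned by $S'$. We give a bijection between the random choices in their encodings that preserves the view of $S'$. Both sets of choices carry the uniform distribution, so this will finish the proof.

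If a row is the same in both states, keep its polynomial. This covers all rows of checkers in $S$ and all rows of dealers in $S'$. Suppose instead that a row changes from $f$ to $f'$. If it belongs to a register, let $T$ be the union of the sets $T_K$ over the readers $K$ of that register. Otherwise it belongs to a single $K$, and we let $T=T_K+E$. None of the checkers involved lies in $S$, so in both cases $|T|\le(\kappa+1)q=h$. Add to $\hat f$ a fixed polynomial of degree less than $2h$ that equals $f'-f$ on $A$ and vanishes on $T$.

All values of row polynomials read by members of $S'$ are now preserved. Since $\Pi$ has no zero in $B$, identity (4) shows that the quotients of $K$ are preserved on $T_K$.

For $K\in S$ nothing has changed, and we keep its masks. For $K\notin S$, let $J$ be the set of its auditors in $S'$, so that $|J|\le h$. The matrix $(\gamma_j^{\,i})_{j\in J,\,0\le i<h}$ has full row rank. In each batch we can therefore add to the masks fixed linear combinations of the changes in $v_h,\dots,v_{2h-1}$ so that $u_j$ is unchanged for every $j\in J$. These additions lie in $\mathcal P$ and vanish on $T_K$. Hence the masks and all $u_j$ are preserved on $T_K$.

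The whole view of $S'$ is thus preserved. The map first translates the row polynomials by fixed amounts. It then translates the masks by amounts that depend only on the row polynomials. So it is a bijection. $\square$

*Proof of Proposition 3.* Let $t$ be the least integer with $q^t\ge s$. Then $t=O(\sqrt{\log s/\log\log s})$ and $h^t\le sq(\kappa+1)^t$.

Start with the scheme that has no registers and a single checker, the given circuit. Apply Lemma 2 $t$ times. After $j$ applications, each checker has size at most
$$b_j=h^{t-j+3}(\log s)^{C_0j},$$
reads at most $15jh$ registers, and owns at most $\lceil m/h^j\rceil\le1+s/h^j$ bits. For large $s$ and $j\le t$, we have $h^3\le b_j\le s^2$ and $15jh\le h^2$, as the lemma requires. The total size of the final checkers is at most
$$(18h)^tb_t=s\,2^{O(\sqrt{\log s\log\log s})}.$$

The variables of $\Phi$ are the input bits, the register bits, and one variable for each gate of each final checker. Its clauses say that all gates are evaluated correctly and all checkers accept. The distributions $D_\xi$ are those of the final scheme, extended by the gate values. This gives (i).

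Every variable is determined by the view of one checker. Given $S$, choose a set $S_t$ of at most $|S|$ final checkers whose views determine the variables in $S$. Lemma 2 successively gives sets $S_{t-1},\dots,S_0$ in the earlier schemes, with $|S_j|\le|S|q^{j-t}$. Let $I$ consist of the bits owned by members of $S_0,\dots,S_t$. By induction on $j$, the distribution of the view of $S_j$ depends only on $\xi_I$. Finally, since $s\le q^t$,
$$|I|\le|S|\sum_{j=0}^tq^{j-t}\Big(1+\frac s{h^j}\Big)\le|S|\sum_{j\ge0}\big(q^{-j}+(\kappa+1)^{-j}\big)\le4|S|.\qquad\square$$

### 4.3 From Formulas to Hyperplanes

The third step replaces the formula by one linear equation. It also turns indistinguishability on few coordinates into indistinguishability by all plane waves. Replacing each variable by a small nonlinear function is an idea from [27, 28], and merging linear equations is standard [29]. The additional point is that, by (F4), slack variables written in unary are of no help to a plane wave.

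Define the balanced function $\theta(e_1,e_2,e_3,e_4)=e_1\oplus e_2\oplus e_3e_4$.

**Proposition 4.** *Let $\Phi$ be a 3-CNF formula of size $N$. Let $\lambda_0,\lambda_1$ be distributions on its satisfying assignments such that $|\mathbb E_{\lambda_0}\chi_S-\mathbb E_{\lambda_1}\chi_S|\le\epsilon$ whenever $|S|\le k$.*

*Then there are $d=O(N)$, an affine function $\psi$ with integer coefficients, and distributions $\nu_0,\nu_1$ on $Z=\{x\in\{0,1\}^d\mid\psi(x)=0\}$ with the following properties. Let $\zeta(x)$ be the assignment whose $i$-th bit is $\theta(x_{4i-3},\dots,x_{4i})$.*

*(i) For every $x\in Z$, $\zeta(x)$ satisfies $\Phi$. Moreover, $\zeta$ maps $\nu_\sigma$ to $\lambda_\sigma$.*

*(ii) $\|\nu_1-\nu_0\|_*\le\max(\epsilon,2^{1-k/2})$.*

*Proof.* Sample $\zeta$ from $\lambda_\sigma$, and replace each bit $\zeta_i$ independently by a uniform element of $\theta^{-1}(\zeta_i)$. Call the resulting string $e$.

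Consider one block and numbers $z_1,\dots,z_4$ of modulus one. The conditional expectation of $z_1^{e_1}\cdots z_4^{e_4}$ given $\zeta_i$ is $\alpha_i+(-1)^{\zeta_i}\beta_i$, where
$$\alpha_i=\frac1{16}\prod_{j=1}^4(1+z_j),\qquad\beta_i=\frac1{16}(1-z_1)(1-z_2)(1+z_3+z_4-z_3z_4).$$
The last factor has modulus at most $|1+z_3|+|1-z_3|\le2\sqrt2$. Since $|1+z_j|^2+|1-z_j|^2=4$, the Cauchy–Schwarz inequality gives
$$|\alpha_i|+\sqrt2\,|\beta_i|\le\tfrac14\big(|1+z_1||1+z_2|+|1-z_1||1-z_2|\big)\le1.$$
Expand the product over all blocks in the parities $\chi_S(\zeta)$. For every $z$ with coordinates of modulus one, we get
$$|\mathbb E_1z^e-\mathbb E_0z^e|\le\max_S2^{-|S|/2}\,|\mathbb E_{\lambda_1}\chi_S-\mathbb E_{\lambda_0}\chi_S|\le\max(\epsilon,2^{1-k/2}).\tag{6}$$

Each clause of $\Phi$ is a condition on at most 12 bits of $e$. Write it as a conjunction of at most $2^{12}$ clauses in these bits, each with at most 12 literals. For each new clause $C$, let $t_C(e)$ be the number of its true literals minus one. This is an affine function of $e$ with integer coefficients. Add eleven slack bits and the equation
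$$t_C(e)-\sum_{j=1}^{11}y_{C,j}=0.\tag{7}$$
The equation is solvable in the slack bits exactly when $e$ satisfies $C$.

Put $x=(e,y)$. Let $\psi$ be the sum of the left sides of (7), multiplied by distinct powers of 13. Each left side is an integer of absolute value at most 12, so $\psi(x)=0$ exactly when all equations (7) hold. To define $\nu_\sigma$, sample $e$ as above. Then choose the slack bits of each clause independently and uniformly subject to (7). This gives (i).

The polynomial $\sum_x(\nu_1-\nu_0)(x)z^x$ is affine in each variable. It is also symmetric in the eleven slack variables of each clause. Start at a point where its modulus equals $\|\nu_1-\nu_0\|_*$. By (F4) and the maximum modulus principle, we can replace the slack variables of a clause $C$ by a common value $\omega_C$ with $|\omega_C|=1$, without decreasing the modulus. Do this for each clause in turn.

On $Z$, the slack variables now contribute the factor $\prod_C\omega_C^{t_C(e)}$. This is a constant of modulus one times a plane wave in $e$ alone. So (ii) follows from (6). $\square$

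## 5 Functions with Few Units and Large Variations

We now combine the three steps.

**Theorem 2.** *There are constants $c,C>0$ with the following property. For every sufficiently large $n$ and every*
$$d\ge n\,2^{C\sqrt{\log n\log\log n}},$$
*there is a function $f:\{0,1\}^d\to\{-1,1\}$ such that*

*(i) $f\in\operatorname{span}_nH_d$;*

*(ii) for some distribution $\nu$ on $\{0,1\}^d$, $|\mathbb E_\nu[fg]|\le2^{-cn}$ for all $g\in H_d$;*

*(iii) every $F$ with $f(x)F(x)\ge1$ for all $x$ satisfies $\|F\|_{H_d}\ge2^{cn}$. In particular, $\|f\|_{H_d}\ge2^{cn}$.*

*Proof.* Let $r=\lfloor(n-1)/128\rfloor$. Take $\ell,\mu_0,\mu_1,X$ from Proposition 2, and apply Proposition 3 to $X$. Let $\lambda_\sigma$ be the mixture of the distributions $D_\xi$ with $\xi$ drawn from $\mu_\sigma$.

Let $|S|\le r/80$. By Proposition 3(ii), the function $\xi\mapsto\mathbb E_{D_\xi}\chi_S$ on $X$ is the restriction of a $[-1,1]$-valued function of at most $r/20$ coordinates. By Proposition 2(ii), we may therefore apply Proposition 4 with $k=r/80$ and $\epsilon=2^{-r/2}$. We obtain $\psi,Z,\nu_0,\nu_1$ in a dimension $d_0\le n\,2^{C\sqrt{\log n\log\log n}}$, with
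$$\|\nu_1-\nu_0\|_*\le2^{1-r/160}.$$
It suffices to treat $d=d_0$. Any further variables can be ignored by $f$ and set to zero by $\nu$.

List the variables $\xi$ first among those of $\Phi$, and let $\xi(x)$ be the first $8r$ bits of $\zeta(x)$. Define
$$f(x):=2\cdot\mathbf 1_Z(x)\,\ell(\xi(x))-1.$$
If $x\in Z$, then $\zeta(x)$ satisfies $\Phi$. So $\xi(x)\in X$, that is, $\ell(\xi(x))\in\{0,1\}$. If $x\notin Z$, then $f(x)=-1$. Thus $f$ takes only the values $\pm1$ on the whole cube.

(i) The function $f+1$ is a linear combination of the $8r$ functions $\mathbf 1_Z(x)\,\xi_i(x)$. The $i$-th of them is the sum, over the eight strings $e\in\theta^{-1}(1)$, of the indicators of the equations $\psi_{i,e}(x)=0$, where
$$\psi_{i,e}(x):=16\,\psi(x)+\sum_{j=1}^42^{j-1}(x_{4i-4+j}-e_j).$$
Indeed, the last sum has absolute value at most 15, and it vanishes only when the $i$-th block of $x$ equals $e$. Each indicator equals $\vartheta(\psi_{i,e})-\vartheta(\psi_{i,e}-1)$. Together with one constant unit, we have used $128r+1\le n$ perceptrons.

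(ii) We have $f=-1$ on the support of $\nu_0$ and $f=1$ on the support of $\nu_1$. Put $\nu=(\nu_0+\nu_1)/2$. By Lemma 1, for every $g\in H_d$,
$$|\mathbb E_\nu[fg]|=\tfrac12|\langle\nu_1-\nu_0,g\rangle|\le\Lambda_{d_0}2^{-r/160}.$$
Since $\Lambda_{d_0}=n^{1+o(1)}$, this is at most $2^{-cn}$ for a suitable $c>0$ and large $n$.

(iii) By (ii), $1\le\mathbb E_\nu[fF]\le2^{-cn}\|F\|_{H_d}$. $\square$

Proposition 1 shows that the theorem is nearly optimal in both parameters. The variation of a $\{-1,1\}$-valued function in $\operatorname{span}_nH_d$ is at most $2^{O(n\log n)}$, and it is also at most $2^{O(d)}$.

**Corollary 1.** *For all sufficiently large $d$ there is a function $f_d:\{0,1\}^d\to\{-1,1\}$, represented exactly by fewer than $d$ Heaviside perceptrons, with the following properties.*

*(i) Every network with monotone ridge units that approximates $f_d$ uniformly within $1/2$ has output weights with $\sum_i|w_i|\ge2^{d^{1-o(1)}}$. In particular, the family $\{f_d\}$ is not tractable.*

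*(ii) If $f_d=2\vartheta\big(w_0+\sum_{i\ge1}w_ig_i\big)-1$ with $g_i\in H_d$ and integers $w_i$, then $\sum_{i\ge0}|w_i|\ge2^{d^{1-o(1)}}$.*

*Proof.* Apply Theorem 2 with $n=\lfloor d\,2^{-C\sqrt{\log d\log\log d}}\rfloor$. For (i), let $F$ be twice the output of the network, and recall that monotone ridge units have variation at most 1. For (ii), let $F=2(w_0+\sum_{i\ge1}w_ig_i)+1$. $\square$

In the notation of circuit complexity, part (ii) says that the class $\mathsf{SUM}\circ\mathsf{THR}$ of Boolean functions studied in [8] is not contained in $\mathsf{MAJ}\circ\mathsf{THR}$. In particular, it is not contained in the class $\widehat{LT_2}$ discussed in [5].

## 6 Discussion

On the Boolean cube, the alternative "many units or large output weights" cannot be reduced to its first half. A classification task may have nearly exponential variation and still be represented exactly with fewer units than inputs. Hence no argument that uses only the size of the variational norm can prove a superlinear lower bound on the number of units for variations up to $2^{d^{1-o(1)}}$, with the exponent of Corollary 1. Likewise, the theorem that small variation implies approximability by few units has no converse in the uniform norm on this domain.

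Earlier constructive lower bounds [7, 9, 10] divide the variables into two sets and estimate correlations with submatrices of the resulting matrix. That method cannot prove Theorem 2. For every such division, the matrix of $(f+1)/2$ is block diagonal up to permutations, with Boolean blocks of rank $O(n)$. Its factorization norm $\gamma_2$ is therefore $O(\sqrt n)$ [30]. By Grothendieck's inequality, under every distribution some submatrix then has correlation $\Omega(1/\sqrt n)$ with $f$. Our proof uses the stronger property that a plane wave factors over all coordinates at once.

The construction is deterministic except for the four multipliers in Proposition 2, which are chosen by averaging. Two questions remain open. First, we obtain variation $2^{d^{1-o(1)}}$, and we do not know whether polynomially many units allow $2^{\Omega(d)}$. Second, the distribution in Theorem 2(ii) is supported on a hyperplane. We do not know whether a $\{-1,1\}$-valued function with polynomially many units can have exponentially small correlation with all half-spaces under the uniform distribution.

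## References

1. Barron, A.R.: Neural net approximation. In: Proc. 7th Yale Workshop on Adaptive and Learning Systems, pp. 69–72 (1992)
2. Kůrková, V.: Dimension-independent rates of approximation by neural networks. In: Computer-Intensive Methods in Control and Signal Processing, pp. 261–270. Birkhäuser (1997)
3. Bartlett, P.L.: The sample complexity of pattern classification with neural networks. IEEE Trans. on Information Theory 44, 525–536 (1998)
4. Bengio, Y., Delalleau, O., Le Roux, N.: The curse of highly variable functions for local kernel machines. In: NIPS 18, pp. 107–114 (2006)
5. Kůrková, V.: Representations of highly-varying functions by one-hidden-layer networks. In: ICAISC 2014, LNAI 8467, pp. 67–76 (2014)
6. Tomar, T.S.: Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720 (2026)
7. Goldmann, M., Håstad, J., Razborov, A.: Majority gates vs. general weighted threshold gates. Computational Complexity 2, 277–300 (1992)
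8. Williams, R.R.: Limits on representing Boolean functions by linear combinations of simple functions: thresholds, ReLUs, and low-degree polynomials. In: CCC (2018)
9. Kůrková, V., Savický, P., Hlaváčková, K.: Representations and rates of approximation of real-valued Boolean functions by neural networks. Neural Networks 11, 651–659 (1998)
10. Kůrková, V.: Constructive lower bounds on model complexity of shallow perceptron networks. Neural Computing and Applications 29, 305–315 (2018)
11. Muroga, S., Toda, I., Takasu, S.: Theory of majority decision elements. J. Franklin Institute 271, 376–418 (1961)
12. von zur Gathen, J., Gerhard, J.: Modern Computer Algebra, 3rd edn. Cambridge University Press (2013)
13. Beneš, V.E.: Mathematical Theory of Connecting Networks and Telephone Traffic. Academic Press (1965)
14. Rahman, Q.I., Schmeisser, G.: Analytic Theory of Polynomials. Oxford University Press (2002)
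15. Gopalan, P., Kane, D.M., Meka, R.: Pseudorandomness via the discrete Fourier transform. In: FOCS (2015)
16. Esfandiari, H., Hajiaghayi, M.: Subexponential-time agnostic learning of halfspace compositions. arXiv:2612.42369
17. Rudin, W.: Some theorems on Fourier coefficients. Proc. Amer. Math. Soc. 10, 855–859 (1959)
18. Sherstov, A.A.: The hardest halfspace. arXiv:1902.01765 (2019)
19. Impagliazzo, R., Levin, L.A., Luby, M.: Pseudo-random generation from one-way functions. In: STOC (1989)
20. Ishai, Y., Sahai, A., Wagner, D.: Private circuits: securing hardware against probing attacks. In: CRYPTO (2003)
21. Ishai, Y., Song, Y.: Leakage-tolerant circuits. In: EUROCRYPT (2024)
22. Ishai, Y., Kushilevitz, E., Ostrovsky, R., Sahai, A.: Zero-knowledge from secure multiparty computation. In: STOC (2007)
23. Franklin, M., Yung, M.: Communication complexity of secure computation. In: STOC (1992)
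24. Damgård, I., Ishai, Y., Krøigaard, M.: Perfectly secure multiparty computation and the computational overhead of cryptography. In: EUROCRYPT (2010)
25. Beerliová-Trubíniová, Z., Hirt, M.: Perfectly-secure MPC with linear communication complexity. In: TCC (2008)
26. Hirt, M., Maurer, U.: Player simulation and general adversary structures in perfect multiparty computation. J. Cryptology 13, 31–60 (2000)
27. Krause, M., Pudlák, P.: On the computational power of depth-2 circuits with threshold and modulo gates. Theoretical Computer Science 174, 137–156 (1997)
28. Goyal, V., Ishai, Y., Maji, H.K., Sahai, A., Sherstov, A.A.: Bounded-communication leakage resilience via parity-resilient circuits. In: FOCS (2016)
29. Hansen, K.A., Podolskii, V.V.: Exact threshold circuits. In: CCC (2010)
30. Linial, N., Mendelson, S., Schechtman, G., Shraibman, A.: Complexity measures of sign matrices. Combinatorica 27, 439–463 (2007)
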